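\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\Law}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Slow Convergence and Divergence in Non-Monotone\\ LQG Mean Field Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far the convergence rates of Jian, Song and Ye for a scalar $N$-player LQG game can be extended. We replace their cost $k\int(x-z)^2m(dz)$ by $k\int(x-\theta z)^2m(dz)$ with $\theta>1$, let the volatilities depend on time, and study the linear feedback equilibrium. The usual $O(N^{-1/2})$ approximation holds for horizons $T$ below an explicit $T_*$. For $T\ge T_*$, if the players rest at the origin until time $T-T_*$, convergence can be logarithmic, and common noise can make it arbitrarily slow, even when the mean field equilibrium is unique. In all other cases with $T>T_*$, the paths converge before time $T-T_*$ to a limit without interaction, and afterwards grow like $\sqrt N$ or $N$. Finally, for unit volatilities and $T-\ln N/(2\sqrt{2k})\to\infty$, they converge on bounded time intervals to the long-horizon equilibrium of the original game $\theta=1$.
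\end{abstract}

\section{Introduction}

The theory of Mean Field Games (MFG), due to Lasry and Lions (\cite{LL}) and to Huang, Malham\'e and Caines (\cite{HMC}), replaces a large symmetric game by the problem of one player facing a flow of measures. How useful this replacement is depends on how fast the $N$-player equilibrium approaches the mean field one.

Let $\hat X^{(N)}_{it}$ be the equilibrium state of player $i$, and let $\rho(\hat X^{(N)}_t)$ be the empirical measure of the $N$ states. Let $\hat X_t$ be the MFG equilibrium path and $\hat m_t$ its law given the common noise. Jian, Song and Ye (\cite{JSY}) ask for the order of three errors in the Wasserstein metric $\W_p$, $p\in[1,2]$:
\begin{itemize}
\item[(Q1)] the error of the representative player,
$$\mathcal E_1^N(t)=\W_p\big(\Law(\hat X^{(N)}_{1t}),\Law(\hat X_t)\big);$$
\item[(Q2)] the error of the empirical measure,
$$\mathcal E_2^N(t)=\Big(\E\,\W_p^p\big(\rho(\hat X^{(N)}_t),\hat m_t\big)\Big)^{1/p};$$
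\item[(Q3)] its uniform version,
$$\mathcal E_3^N=\Big(\E\sup_{0\le t\le T}\W_p^p\big(\rho(\hat X^{(N)}_t),\hat m_t\big)\Big)^{1/p}.$$
\end{itemize}
They consider the Linear-Quadratic-Gaussian (LQG) game with unit volatilities and running cost $k\int(x-z)^2m(dz)$. On every horizon they obtain $O(N^{-1/2})$ for (Q1) and $O(N^{-1/(2p)})$ for (Q2) and (Q3), with an extra factor $\ln N$ in (Q3) when $p=1$.

Polynomial rates are known in many other models. They follow from a smooth solution of the master equation (\cite{CDLL,DLR}) or from monotonicity conditions (\cite{JT}); see \cite{AL} for sharp propagation of chaos. Estimates on linear-quadratic Nash systems that are uniform in $N$ are proved in \cite{CR,Red}, under displacement monotonicity or a small violation of it.

As noted in \cite{JSY}, the cost above is displacement monotone in the sense of \cite{GMMZ}. In fact it lies on the boundary of that class. For $F(x,m)=k\int(x-\theta z)^2m(dz)$,
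$$\E\big[(F_x(X,\Law(X))-F_x(X',\Law(X')))(X-X')\big]=2k\big(\E(X-X')^2-\theta(\E[X-X'])^2\big),$$
which is always nonnegative if and only if $\theta\le1$. For $\theta>1$ the game is still LQG, with a nonnegative convex cost. It therefore tests whether the LQG structure alone can deliver a rate.

The closest earlier work is that of Huang and Zhou (\cite{HZ}); see also \cite{HY}. They prove that the $N$-player Riccati solutions stay bounded, in a suitable norm, exactly when a limiting Riccati equation is solvable on the whole horizon. They also observe that the mean field fixed point problem can be solvable when this fails. For the present cost the limiting equation is solvable precisely when
$$T<T_*:=\frac{\pi}{2\sqrt{2k(\theta-1)}},\qquad\text{that is,}\qquad\theta<1+\frac{\pi^2}{8kT^2}.$$
Their criterion does not say whether the equilibrium paths converge for $T\ge T_*$, to what limit, or how fast. We are not aware of an earlier answer for feedback equilibria.

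Our contribution is to answer these questions for every $\theta>1$, with deterministic volatilities that may depend on time.

Firstly, suppose that the players start at the origin and that noise acts only during the last $T_*$ units of time. When the MFG is solvable, Theorem \ref{t:1} gives asymptotic formulas for (Q2) and (Q3). With unit idiosyncratic volatility and a linearly growing common volatility, the exact orders are $1/\ln N$ for (Q1) and $1/\sqrt{\ln N}$ for (Q2) and (Q3). With a suitable continuous common volatility, all three errors tend to zero more slowly than any prescribed null sequence. For $T_*<T<3T_*$ these examples have a unique MFG equilibrium.

Secondly, Theorem \ref{t:2} covers all games with $T>T_*$ that do not start in this way. Before time $T-T_*$ the limiting players ignore one another. Their feedback solves the usual Riccati equation with an explicit jump, and the jump depends on a part of the cost that has no effect on the MFG. After time $T-T_*$ the whole population moves to a distance of order $\sqrt N$ or $N$.

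Thirdly, Theorem \ref{t:3} locates a second transition, at the horizon $\ln N/(2\sqrt{2k})$. Beyond it the players initially use the long-horizon feedback of \cite{JSY}, whatever the value of $\theta>1$.

These results are compatible with Lacker's theorem (\cite{Lac}) that closed-loop equilibria accumulate at weak MFG equilibria, since that theorem assumes bounded data and a compact control set. They differ from the counterexample in \cite{CaR}, which uses strategies with memory in an ergodic game, and from the selection results in \cite{DF,CD}, which concern open-loop equilibria.

From \cite{JSY} we take the splitting of a path into the empirical mean and the deviation from it. From \cite{HZ,HY,JSY} we take the reduction of the Riccati system by symmetry. The new step is the analysis of the reduced system across the blow-up of its formal limit. After the classical substitution $\ell=\dot h/h$, the terms of order $1/N$ act as a singular friction that keeps $h$ positive. We find two quantities that remain regular while this friction acts, and they determine both the logarithmic scale and the jump.

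Section \ref{s:2} formulates the games and states the main results. Section \ref{s:3} derives these from three propositions, which are proved in Sections \ref{s:4} and \ref{s:5}. Section \ref{s:6} comments on the scope of the results, and the Appendix contains a sampling estimate.

\section{Problem setup and main results}\label{s:2}

\subsection{The equilibrium of the Mean Field Game}

Let $W$ and $\tilde W$ be independent Brownian motions, the second being the common noise. Let $X_0\in L^2$ be independent of both, with mean $\mu_0$. Write $\mathcal F_t$ for the augmented filtration of $(X_0,W,\tilde W)$ and $\tilde{\mathcal F}_t$ for that of $\tilde W$. Given a measure flow $m$, the generic player chooses a square integrable progressive control $\alpha$ to minimize
\begin{equation}\label{e:cost}
\E\int_0^T\Big(\frac12\alpha_t^2+F(X_t,m_t)\Big)dt,\qquad dX_t=\alpha_tdt+\sigma(t)dW_t+\tilde\sigma(t)d\tilde W_t.
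\end{equation}

\begin{defi}
An MFG equilibrium consists of a flow $\hat m$ and a control that is optimal for $\hat m$, whose path $\hat X$ satisfies $\hat m_t=\Law(\hat X_t\mid\tilde{\mathcal F}_t)$ for all $t$.
\end{defi}

\subsection{The equilibrium of the $N$-player game}

Let $(X_{i0},W_i)$, $1\le i\le N$, be independent copies of $(X_0,W)$, independent of $\tilde W$. Player $i$ controls
$$dX_{it}=\alpha_{it}dt+\sigma(t)dW_{it}+\tilde\sigma(t)d\tilde W_t$$
and pays the cost in \eqref{e:cost} with $m_t=\rho(X_t)=\frac1N\sum_j\delta_{X_{jt}}$. We use the type of equilibrium that is computed in \cite{JSY,HZ}.

\begin{defi}
A linear feedback equilibrium is a profile $\alpha_{it}=-(K(T-t)X_t)_i$, with $K$ a continuous $N\times N$ matrix function, that has the following property. From every initial time and state, the feedback of each player is optimal among all square integrable progressive controls, when the other players keep their feedbacks.
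\end{defi}

\subsection{Main results}

The following assumption is in force throughout.

\begin{assumption}\label{a:1}
The functions $\sigma$ and $\tilde\sigma$ are deterministic, Borel and bounded. With $[m]_1$ the mean of $m$,
$$F(x,m)=k\int_\R(x-\theta z)^2m(dz)+\lambda[m]_1^2,\qquad k>0,\quad\theta>1,\quad\lambda\ge0.$$
\end{assumption}

The model of \cite{JSY} is the boundary case $\theta=1$, $\lambda=0$, $\sigma=\tilde\sigma=1$. The reader may take $\lambda=0$. We include this term because it has no effect on the generic player's choice, and yet it changes the limit of the $N$-player game.

By Proposition \ref{p:N} below, there is exactly one linear feedback equilibrium for each $N\ge2$ and $T>0$. Its path is denoted by $\hat X^{(N)}$. Set
$$\kappa=\sqrt{2k},\qquad\omega=\sqrt{2k(\theta-1)},\qquad T_*=\frac\pi{2\omega},\qquad t_*=T-T_*,\qquad\Gamma=\frac{2\omega^2}{T_*(\theta\omega^2+2\lambda)},$$
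and
$$\eta=\frac{\ln N}N,\qquad d_N(s)=\frac{\ln(1+\min\{N,1/s\})}{\Gamma N}.$$
For a process $U$ and an interval $I$, let $\|U\|_I=(\E\sup_{t\in I}|U_t|^2)^{1/2}$. The letter $Z$ denotes a standard normal variable. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $N$. Estimates are meant for large $N$.

For $T\ge T_*$, we say that the game is \emph{at rest until $t_*$} if $X_0=0$ and $\sigma=\tilde\sigma=0$ a.e.\ on $[0,t_*]$. When $T=T_*$ this means only that $X_0=0$. By Proposition \ref{p:mfg} below, such a game has an MFG equilibrium if and only if
\begin{equation}\label{e:solv}
\int_0^{T_*}\frac{\tilde\sigma^2(t_*+s)}{s^2}\,ds<\infty.
\end{equation}
There is then exactly one equilibrium with $\E\hat X_t\equiv0$. It is the only equilibrium if $\cos\omega T\ne0$, for instance if $T_*<T<3T_*$. The errors in the next theorem refer to it.

\begin{theorem}\label{t:1}
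Let $T\ge T_*$, let the game be at rest until $t_*$, and assume \eqref{e:solv}. Define $r_N\ge0$ by
$$r_N^2=\frac1N\int_0^{T_*}\frac{\sigma^2(t_*+s)}{(s+d_N(s))^2}\,ds+\int_0^{T_*}\tilde\sigma^2(t_*+s)\Big(\frac1s-\frac1{s+d_N(s)}\Big)^2ds.$$
Then $r_N\to0$, and the following hold for $p\in[1,2]$ and each fixed $t\in(t_*,T]$.
\begin{enumerate}
\item The errors of the empirical measure satisfy
\begin{align*}
\mathcal E_2^N(t)&=\big(\omega^{-1}\|Z\|_p\sin\omega(t-t_*)+o(1)\big)r_N+O(\sqrt\eta),\\
\mathcal E_3^N&=\big(\omega^{-1}\|Z\|_p+o(1)\big)r_N+O(\sqrt\eta).
\end{align*}
\item If $\sigma(t_*+s)=s^\gamma$ with $0\le\gamma<1/2$, and $\tilde\sigma(t_*+s)=s$, then
$$\mathcal E_1^N(t)\asymp N^{-2\gamma}(\ln N)^{2\gamma-1},\qquad\mathcal E_2^N(t)\asymp\mathcal E_3^N\asymp N^{-\gamma}(\ln N)^{\gamma-1/2}.$$
For $\gamma=0$ one has $r_N^2\sim\Gamma/\ln N$.
\item Let $\sigma=1$ on $[t_*,T]$. For every positive sequence $\beta_N\to0$ there is a continuous $\tilde\sigma$, vanishing on $[0,t_*]$ and satisfying \eqref{e:solv}, such that
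$$\mathcal E_3^N\ge\mathcal E_2^N(t)\ge\mathcal E_1^N(t)\ge\beta_N\quad\text{for all large }N.$$
\end{enumerate}
\end{theorem}

To describe the remaining games, let $\tau$ denote the time to go, and let $a_0(\tau)=\kappa\tanh\kappa\tau$. Define $a_\infty=a_0$ on $[0,T_*]$ and
\begin{equation}\label{e:ainf}
\dot a_\infty=\kappa^2-a_\infty^2\ \text{ on }(T_*,\infty),\qquad a_\infty(T_*+)=a_0(T_*)-\Gamma.
\end{equation}
With $x=\kappa T_*$ we have $\Gamma\le2/(\theta T_*)=\kappa\cdot8x/(4x^2+\pi^2)$. The last fraction is the first term of the partial fraction series of $\tanh x$, whose terms are positive. Hence $\Gamma<a_0(T_*)$, and $0<a_\infty<a_0$ on $(T_*,\infty)$.

\begin{theorem}\label{t:2}
Let $T>T_*$, and suppose that the game is not at rest until $t_*$. On $[0,t_*]$ let
$$d\check X_{it}=-a_\infty(T-t)\check X_{it}dt+\sigma(t)dW_{it}+\tilde\sigma(t)d\tilde W_t,\qquad\check X_{i0}=X_{i0},$$
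and put $\Sigma_N=\sum_{j=1}^N\check X_{jt_*}$.
\begin{enumerate}
\item For each $t_1<t_*$, $\ \|\hat X^{(N)}_i-\check X_i\|_{[0,t_1]}=O(N^{-1}\ln N)$.
\item After time $t_*$,
$$\Big\|\hat X^{(N)}_i-\frac\Gamma\omega\sin(\omega(\cdot-t_*))\,\Sigma_N\Big\|_{[t_*,T]}=o(\|\Sigma_N\|_2).$$
Here $\|\Sigma_N\|_2\asymp N$ if $\mu_0^2+\int_0^{t_*}\tilde\sigma^2dt>0$, and $\|\Sigma_N\|_2\asymp\sqrt N$ otherwise.
\end{enumerate}
\end{theorem}

For example, take $T_*<T<3T_*$, $\sigma=1$, and either $\tilde\sigma=0$ or $\tilde\sigma(t)=|t-t_*|$. By Proposition \ref{p:mfg} the MFG has a unique equilibrium, which does not depend on $\lambda$. The limit $\check X_i$ does depend on $\lambda$, through $\Gamma$. Since $a_\infty<a_0$, its conditional variance given the common noise strictly exceeds that of the MFG equilibrium at every $t\in(0,t_*)$.

\begin{theorem}\label{t:3}
Let $\sigma=\tilde\sigma=1$, and let the horizon $T=T_N$ tend to infinity. For each fixed $t_1$ we have $\|\hat X_i^{(N)}-X_i^\infty\|_{[0,t_1]}\to0$, where $X^\infty_{i0}=X_{i0}$ and
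\begin{enumerate}
\item $dX^\infty_{it}=-\kappa X^\infty_{it}dt+dW_{it}+d\tilde W_t$, if $T_N-\frac{\ln N}{2\kappa}\to-\infty$;
\item $dX^\infty_{it}=-\kappa(X^\infty_{it}-\mu_0-\tilde W_t)dt+dW_{it}+d\tilde W_t$, if $T_N-\frac{\ln N}{2\kappa}\to+\infty$.
\end{enumerate}
\end{theorem}

The second limit involves neither $\theta$ nor $\lambda$. It is the limit as $T\to\infty$ of the equilibrium in \cite[Proposition 1]{JSY}.

\section{Proof of the main results with three propositions}\label{s:3}

We first state the propositions on which the proofs rest.

\begin{prop}\label{p:mfg}
The MFG has an equilibrium if and only if
$$\int_0^T\frac{\tilde\sigma^2(t)}{\cos^2\omega(T-t)}\,dt<\infty$$
and $v\cos\omega T=\mu_0$ for some $v\in\R$. Each such $v$ gives exactly one equilibrium, and there are no others. Its path is $\hat X=\hat Y+\hat\mu$, where
\begin{gather*}
d\hat Y_t=-a_0(T-t)\hat Y_tdt+\sigma(t)dW_t,\qquad\hat Y_0=X_0-\mu_0,\\
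\hat\mu_t=\cos\omega(T-t)\Big(v+\int_0^t\frac{\tilde\sigma(s)}{\cos\omega(T-s)}\,d\tilde W_s\Big).
\end{gather*}
\end{prop}

From now on a bar denotes an average over the players, and $\bar X_t=\frac1N\sum_i\hat X^{(N)}_{it}$.

\begin{prop}\label{p:N}
For every $N\ge2$ and $T>0$ there is exactly one linear feedback equilibrium. Its path solves
\begin{equation}\label{e:XN}
d\hat X^{(N)}_{it}=-\big[A(T-t)(\hat X^{(N)}_{it}-\bar X_t)+\ell(T-t)\bar X_t\big]dt+\sigma(t)dW_{it}+\tilde\sigma(t)d\tilde W_t,
\end{equation}
where $A$ and $\ell$ are smooth functions on $[0,\infty)$ that depend only on $N,k,\theta,\lambda$.
\end{prop}

Define
$$h(\tau)=\exp\Big(\int_0^\tau\ell\Big)\quad(\tau\ge0),\qquad\phi(\tau)=\exp\Big(-\int_{T_*}^\tau a_\infty\Big)\quad(\tau\ge T_*).$$

\begin{prop}\label{p:lim}
Fix $\bar T>T_*$. As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] Uniformly in $s\in[0,T_*]$,
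$$h(T_*-s)=\sin\omega s+\omega d_N(s)+O(N^{-1}\ln\ln N).$$
\item[(ii)] $\int_0^{\bar T}|A-a_\infty|\,d\tau=O(\eta)$.
\item[(iii)] The function $1/(Nh)$ is bounded on $[T_*,\bar T]$ uniformly in $N$. For each $\delta>0$,
$$\frac1{Nh}=\frac\Gamma\omega\phi+O(\eta)\quad\text{uniformly on }[T_*+\delta,\bar T].$$
\item[(iv)] Let $\tau_N\to\infty$. Then $(A,\ell)(\tau_N)$ tends to $(\kappa,\kappa)$ if $\tau_N-\frac{\ln N}{2\kappa}\to-\infty$, and to $(\kappa,0)$ if $\tau_N-\frac{\ln N}{2\kappa}\to+\infty$.
\end{enumerate}
\end{prop}

\subsection{Preliminaries}

Let $Y_i$ be the i.i.d.\ centered processes given by
$$dY_{it}=-a_\infty(T-t)Y_{it}dt+\sigma(t)dW_{it},\qquad Y_{i0}=X_{i0}-\mu_0.$$
Let $B_t=\int_0^t\sigma\,d\bar W+\int_0^t\tilde\sigma\,d\tilde W$, so that $d\langle B\rangle_t=(\sigma^2/N+\tilde\sigma^2)dt$.

\begin{lemma}\label{l:dec}
For each fixed $T$,
\begin{equation}\label{e:mean}
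\bar X_t=h(T-t)\Big(\frac{\bar X_0}{h(T)}+\int_0^t\frac{dB_s}{h(T-s)}\Big).
\end{equation}
Moreover $\hat X^{(N)}_i=\bar X+Y_i-\bar Y+\Delta_i$, where $\|\Delta_i\|_{[0,T]}=O(\eta)$ and $\|\bar Y\|_{[0,T]}=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Averaging \eqref{e:XN} gives $d\bar X_t=-\ell(T-t)\bar X_tdt+dB_t$, whose solution is \eqref{e:mean}. The remainder $\Delta_i$ starts at $0$ and solves
$$\frac d{dt}\Delta_{it}=-A(T-t)\Delta_{it}-(A-a_\infty)(T-t)\,(Y_{it}-\bar Y_t).$$
Its bound follows from Proposition \ref{p:lim}(ii) and Gronwall's inequality. The centered process $\bar Y$ solves a linear equation in which the initial variance and the quadratic variation of the noise are $O(1/N)$. Doob's inequality gives its bound.
\end{proof}

\begin{remark}\label{r:sub}
Let $T<T_*$. On $[0,T]$ the function $h=\cos\omega\tau+O(\eta)$ is bounded away from zero, and $a_\infty=a_0$. Comparing Lemma \ref{l:dec} with Proposition \ref{p:mfg} gives
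$$\|\hat X_i^{(N)}-(Y_i+\hat\mu)\|_{[0,T]}=O(N^{-1/2}).$$
This is the coupling with conditionally independent MFG paths on which \cite{JSY} is based. It gives $\mathcal E_1^N(t)=O(N^{-1/2})$ and reduces (Q2) and (Q3) to i.i.d.\ sampling. In this range the result is of the same kind as those in \cite{HZ}.
\end{remark}

For $s\in[0,T_*]$, write $H(s)=h(T_*-s)$, $H_0(s)=\sin\omega s$ and $D=H-H_0$. We have $d_N\le C\eta$ everywhere, and $d_N(s)\ge\eta/(3\Gamma)$ for $s\le N^{-1/3}$. Thus Proposition \ref{p:lim}(i) gives, uniformly,
\begin{equation}\label{e:D}
\begin{aligned}
D(s)&=(1+o(1))\,\omega d_N(s)&&\text{for }s\le N^{-1/3},\\
|D(s)|+d_N(s)&\le CN^{-1/2}s&&\text{for }s\ge N^{-1/3}.
\end{aligned}
\end{equation}
On all of $[0,T_*]$ it gives
\begin{equation}\label{e:H}
|D(s)|\le C\eta,\qquad H(s)\asymp s+d_N(s)\asymp s+\eta.
\end{equation}

\subsection{Proof of Theorem \ref{t:1}}

All paths vanish on $[0,t_*]$, and the feedbacks depend only on the time to go. We may therefore shift time and assume $t_*=0$ and $T=T_*$. Then
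$$\hat\mu_t=H_0(t)V_t,\qquad V_t=\int_0^t\frac{\tilde\sigma}{H_0}\,d\tilde W,$$
and the $Y_i$ are Gaussian copies of $\hat Y$. By \eqref{e:H}, the first term of $r_N^2$ is $O(1/\ln N)$. The second tends to zero by \eqref{e:solv} and dominated convergence.

\medskip\noindent\emph{Part 1.} By \eqref{e:mean}, $\bar X-\hat\mu=HM+DV$, where
$$M_t=\int_0^t\frac\sigma H\,d\bar W-\int_0^t\tilde\sigma\Big(\frac1{H_0}-\frac1H\Big)d\tilde W.$$
The term $DV$ has norm $O(\eta)$. We compare $\omega M$ with the Gaussian martingale
$$G_t=\int_0^t\frac{\sigma(s)}{s+d_N(s)}\,d\bar W_s-\int_0^t\tilde\sigma(s)\Big(\frac1s-\frac1{s+d_N(s)}\Big)d\tilde W_s,$$
for which $G_T$ has the law of $r_NZ$. Treating the two ranges in \eqref{e:D} separately, we find, uniformly on $(0,T]$,
$$\frac\omega H=\frac{1+o(1)}{s+d_N}+O(1),\qquad\frac\omega{H_0}-\frac\omega H=(1+o(1))\Big(\frac1s-\frac1{s+d_N}\Big)+O\Big(\frac{N^{-1/2}}s\Big).$$
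Doob's inequality and \eqref{e:solv} then give $\|\omega M-G\|_{[0,T]}=o(r_N)+O(N^{-1/2})$.

Next we replace $G_t$ by $G_T$. Let $s_N=1/\ln N$. On $[0,s_N]$ we have $H_0\le\omega s_N$, so $\|H_0(G-G_T)\|_{[0,s_N]}\le Cs_Nr_N$. On the remaining interval,
$$\|G-G_T\|^2_{[s_N,T]}\le C\,\E(G_T-G_{s_N})^2\le\frac C{Ns_N}+\frac{C\eta^2}{s_N^2}\le C\eta.$$
Altogether,
\begin{equation}\label{e:key}
\big\|\bar X-\hat\mu-\omega^{-1}H_0\,G_T\big\|_{[0,T]}=o(r_N)+O(\sqrt\eta).
\end{equation}

The measure $\hat m_t$ is the translate of $\Law(Y_{1t})$ by $\hat\mu_t$. Its $\W_p$-distance from the translate by $\bar X_t$ is $|\bar X_t-\hat\mu_t|$. Since $\W_p\le\W_2$, the triangle inequality gives
$$\Big|\W_p\big(\rho(\hat X^{(N)}_t),\hat m_t\big)-|\bar X_t-\hat\mu_t|\Big|\le\W_2\big(\rho(Y_t),\Law(Y_{1t})\big)+|\bar Y_t|+\Big(\frac1N\sum_i\Delta_{it}^2\Big)^{1/2}.$$
By Lemma \ref{l:dec} and Lemma \ref{l:samp} in the Appendix, the right side is $O(\sqrt\eta)$ in the norm $\|\cdot\|_{[0,T]}$. Part 1 now follows from \eqref{e:key} and $\max H_0=1$.

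\medskip\noindent\emph{A formula for (Q1).} Both $\hat X^{(N)}_{1t}$ and $\hat X_t$ are centered Gaussian variables. Hence $\mathcal E_1^N(t)$ is $\|Z\|_p$ times the absolute difference of their standard deviations. By exchangeability, $\bar X_t$ and $\hat X^{(N)}_{1t}-\bar X_t$ are uncorrelated. Also $\Var(Y_{1t}-\bar Y_t)=(1-1/N)\Var Y_{1t}$. Lemma \ref{l:dec} and \eqref{e:H} therefore give
\begin{equation}\label{e:var}
\Var\hat X^{(N)}_{1t}-\Var\hat X_t=H^2(t)(I_N-\tilde I_N)+O(\eta),
\end{equation}
where
$$I_N=\frac1N\int_0^t\frac{\sigma^2}{H^2}\,ds,\qquad\tilde I_N=\int_0^t\frac{\tilde\sigma^2}{H_0^2}\Big(1-\frac{H_0^2}{H^2}\Big)ds.$$

\medskip\noindent\emph{Part 2.} The second term of $r_N^2$ equals $\int_0^Td_N^2(s+d_N)^{-2}ds=O(\eta)$. In the first term substitute $s=x\eta/\Gamma$. For fixed $x>0$ we have $d_N(x\eta/\Gamma)\sim\eta/\Gamma$, and \eqref{e:H} justifies dominated convergence. Thus
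$$r_N^2\sim\frac1N\Big(\frac\eta\Gamma\Big)^{2\gamma-1}\int_0^\infty\frac{x^{2\gamma}}{(1+x)^2}\,dx.$$
Since $\gamma<1/2$, we have $\eta\ln N=o(r_N^2)$, and Part 1 gives the orders of $\mathcal E_2^N(t)$ and $\mathcal E_3^N$. By \eqref{e:H},
$$I_N\asymp r_N^2,\qquad|\tilde I_N|\le C\int_0^T\frac\eta{s+\eta}\,ds\le C\eta\ln N.$$
As $\Var\hat X_t>0$, formula \eqref{e:var} yields $\mathcal E_1^N(t)\asymp r_N^2$.

\medskip\noindent\emph{Part 3.} For $n\ge2$ let $\beta_n'=\sup_{j\ge n}(\beta_j+1/\ln j)^{1/2}$. This sequence is nonincreasing and tends to zero, and $\beta_N+1/\ln N=o(\beta_N')$. Define $\tilde\sigma\ge0$ by
$$\tilde\sigma^2(s)=\sum_{n\ge2}(\beta_n'-\beta_{n+1}')\frac{2ns^2}{(1+ns)^2}.$$
Each fraction is at most $s/2$, so $\tilde\sigma$ is continuous and $\tilde\sigma(0)=0$. Moreover,
$$\int_0^x\frac{\tilde\sigma^2(s)}{s^2}\,ds=\sum_{n\ge2}(\beta_n'-\beta_{n+1}')\frac{2nx}{1+nx}.$$
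This sum is at most $2\beta_2'$, which proves \eqref{e:solv}. At $x=1/N$ it is at least $\beta_N'$.

By \eqref{e:D}, the factor $1-H_0^2/H^2$ is at least $1/2$ for $s\le1/N$, nonnegative for $s\le N^{-1/3}$, and $O(N^{-1/2})$ elsewhere. Hence $\tilde I_N\ge c\beta_N'-CN^{-1/2}$, whereas $I_N\le C/\ln N$. The left side of \eqref{e:var} is therefore at most $-c\beta_N'$. It follows that $\mathcal E_1^N(t)\ge c\beta_N'\ge\beta_N$ for large $N$.

Finally, the two laws in (Q1) are the expectations of the two random measures in (Q2). Convexity of $\W_p^p$ gives $\mathcal E_1^N(t)\le\mathcal E_2^N(t)$, and clearly $\mathcal E_2^N(t)\le\mathcal E_3^N$. \qed

\subsection{Proof of Theorem \ref{t:2}}

For $t\le t_*$, the average of the $\check X_{jt}$ is
\begin{equation}\label{e:check}
\frac1{\phi(T-t)}\Big(\phi(T)\bar X_0+\int_0^t\phi(T-s)\,dB_s\Big),
\end{equation}
and $\check X_i$ differs from this average by $Y_i-\bar Y$. By Proposition \ref{p:lim}(iii) and Doob's inequality, \eqref{e:check} and \eqref{e:mean} differ by $O(\eta)$ in the norm $\|\cdot\|_{[0,t_1]}$. Lemma \ref{l:dec} now gives Part 1.

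Taking $t=t_*$ in \eqref{e:check}, we obtain
\begin{equation}\label{e:Sigma}
\begin{aligned}
\E\Sigma_N^2={}&N^2\Big(\phi^2(T)\mu_0^2+\int_0^{t_*}\phi^2(T-s)\tilde\sigma^2(s)\,ds\Big)\\
&+N\Big(\phi^2(T)\Var X_0+\int_0^{t_*}\phi^2(T-s)\sigma^2(s)\,ds\Big).
\end{aligned}
\end{equation}
At least one bracket is positive, because the game is not at rest until $t_*$. This gives the stated order of $\|\Sigma_N\|_2$.

For $t\ge t_*$, write \eqref{e:mean} as
$$\bar X_t=H(t-t_*)\Big(\frac\Gamma\omega\Sigma_N+\Xi_N+\int_{t_*}^t\frac{dB_s}{H(s-t_*)}\Big).$$
Here $\E\Xi_N^2$ is the right side of \eqref{e:Sigma} with $\phi$ replaced by $1/(Nh)-\Gamma\phi/\omega$. By Proposition \ref{p:lim}(iii), this function tends to zero boundedly on $(T_*,T]$. So each bracket tends to zero, and a bracket that vanishes in \eqref{e:Sigma} still vanishes. Thus $\|\Xi_N\|_2=o(\|\Sigma_N\|_2)$.

By \eqref{e:H}, the last stochastic integral has norm $O(\eta^{-1/2})=o(\sqrt N)$ on $[t_*,T]$. Since $H=H_0+O(\eta)$ and $\|\hat X_i^{(N)}-\bar X\|_{[0,T]}=O(1)$, Part 2 follows. \qed

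\subsection{Proof of Theorem \ref{t:3}}

Proposition \ref{p:lim}(iv) applies to every sequence $\tau_N\in[T_N-t_1,T_N]$. Hence $A(T_N-t)\to\kappa$ and $\ell(T_N-t)\to\ell_\infty$ uniformly on $[0,t_1]$, where $\ell_\infty=\kappa$ in the first case and $\ell_\infty=0$ in the second. Also $\bar X_0\to\mu_0$ in $L^2$, and $\|\bar W\|_{[0,t_1]}\to0$. By \eqref{e:XN} and Gronwall's inequality, $\bar X$ and $\hat X_i^{(N)}-\bar X$ converge in $\|\cdot\|_{[0,t_1]}$ to the solutions of
$$d\mu_t=-\ell_\infty\mu_tdt+d\tilde W_t,\qquad dY^\infty_{it}=-\kappa Y^\infty_{it}dt+dW_{it},$$
started from $\mu_0$ and $X_{i0}-\mu_0$. Their sum is $X_i^\infty$. \qed

\section{Proposition \ref{p:mfg}: The MFG paths}\label{s:4}

Fix a flow $m$ whose second moment is integrable in time and in expectation, and put $\mu_t=[m_t]_1$. The cost \eqref{e:cost} is a strictly convex quadratic functional of $\alpha$. So $\alpha$ is optimal if and only if the first variation vanishes:
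\begin{equation}\label{e:foc}
\alpha_t=-\kappa^2\,\E\Big[\int_t^T(X_s-\theta\mu_s)\,ds\,\Big|\,\mathcal F_t\Big].
\end{equation}
At an equilibrium, $\mu_t=\E[X_t\mid\tilde{\mathcal F}_t]$. Put $\nu_t=\E[\alpha_t\mid\tilde{\mathcal F}_t]$. Since $\tilde W$ is independent of $(X_0,W)$, conditioning gives
\begin{equation}\label{e:munu}
d\mu_t=\nu_tdt+\tilde\sigma(t)d\tilde W_t,\qquad\nu_t=\omega^2\,\E\Big[\int_t^T\mu_s\,ds\,\Big|\,\tilde{\mathcal F}_t\Big].
\end{equation}
The difference $X-\mu$ is driven by the control $\alpha-\nu$ and the noise $\sigma dW$, and
$$\alpha_t-\nu_t=-\kappa^2\,\E\Big[\int_t^T(X_s-\mu_s)\,ds\,\Big|\,\mathcal F_t\Big].$$
This is the optimality condition of the scalar regulator with running cost $\frac12(\alpha^2+\kappa^2x^2)$. Its unique solution is the feedback $-a_0(T-t)x$. Hence $X-\mu=\hat Y$.

It remains to solve \eqref{e:munu}. By martingale representation, $d\nu=-\omega^2\mu\,dt+\psi\,d\tilde W$ for some square integrable $\psi$, and $\nu_T=0$. Write $\mathsf c=\cos\omega(T-t)$ and $\mathsf s=\sin\omega(T-t)$, and set
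$$U=\mathsf c\,\nu-\omega\,\mathsf s\,\mu,\qquad V=\mathsf c\,\mu+\omega^{-1}\mathsf s\,\nu.$$
It\^o's formula gives
$$dU=(\mathsf c\,\psi-\omega\,\mathsf s\,\tilde\sigma)\,d\tilde W,\qquad dV=(\mathsf c\,\tilde\sigma+\omega^{-1}\mathsf s\,\psi)\,d\tilde W.$$
Both are square integrable martingales. Since $U_T=0$, we get $U\equiv0$ and $\psi=\omega\,\mathsf s\,\tilde\sigma/\mathsf c$ almost everywhere. Therefore $\mu=\mathsf cV$ and $dV=(\tilde\sigma/\mathsf c)\,d\tilde W$. In particular $\tilde\sigma/\mathsf c\in L^2(0,T)$, and the constant $v=V_0$ satisfies $v\cos\omega T=\mu_0$.

Conversely, suppose these two conditions hold, and define $V=v+\int_0^\cdot(\tilde\sigma/\mathsf c)\,d\tilde W$. Then $\mu=\mathsf cV$ and $\nu=\omega\,\mathsf sV$ solve \eqref{e:munu}. The control $\alpha_t=\nu_t-a_0(T-t)\hat Y_t$ has path $\hat Y+\mu$, whose conditional mean is $\mu$, and it satisfies \eqref{e:foc}. So it is an equilibrium. \qed

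\section{The $N$-Player Game}\label{s:5}

In this section all functions depend on the time to go $\tau$, a dot denotes $d/d\tau$, and $\eps=1/(N-1)$.

\subsection{Proof of Proposition \ref{p:N}: Reduction of the Riccati system}

Let $e_i$ be the standard basis of $\R^N$ and $\one=\sum_ie_i$. Then $F(x_i,\rho(x))=\frac12x^\top Q_ix$, where
$$Q_i=\frac{2k}N\sum_{j=1}^N(e_i-\theta e_j)(e_i-\theta e_j)^\top+\frac{2\lambda}{N^2}\one\one^\top\succeq0.$$
We need three numbers:
\begin{gather*}
q_1=e_i^\top Q_ie_i=\kappa^2+O(\eps),\qquad q_2=e_i^\top Q_i\one=-\omega^2+O(\eps),\\
q_3=\one^\top Q_i\one=(\theta-1)\omega^2+2\lambda>0.
\end{gather*}

When the other players use their rows of $K$, player $i$ faces a standard regulator problem with a nonnegative state cost. Its optimal control is unique and is the feedback $-e_i^\top P_ix$, where
$$\dot P_i=Q_i-P_iK_{-i}-K_{-i}^\top P_i-P_ie_ie_i^\top P_i,\qquad P_i(0)=0,\qquad K_{-i}=K-e_ie_i^\top K;$$
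see \cite[Chapter 6]{YZ}. The profile is an equilibrium exactly when $e_i^\top K=e_i^\top P_i$ for all $i$. Thus equilibria correspond to symmetric matrix solutions on $[0,T]$ of
\begin{equation}\label{e:ric}
\dot P_i=Q_i+K^\top e_ie_i^\top K-P_iK-K^\top P_i,\qquad P_i(0)=0,\qquad K=\sum_je_je_j^\top P_j.
\end{equation}

This system has a unique maximal solution. Each equation is a Lyapunov equation with a positive semidefinite source, so $P_i\succeq0$. By uniqueness, the solution is invariant under relabeling of the players. Consequently
$$a=e_i^\top P_ie_i,\qquad\ell=e_i^\top P_i\one,\qquad S=\one^\top P_i\one$$
do not depend on $i$, and $K$ has diagonal entries $a$ and off-diagonal entries $\eps(\ell-a)$. This gives \eqref{e:XN} with
$$A=a+\eps(a-\ell).$$
Multiplying \eqref{e:ric} on both sides by $e_i$ or $\one$, we obtain the closed system
\begin{equation}\label{e:red}
\begin{cases}
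\dot a=q_1-a^2-2\eps(a-\ell)^2,\\
\dot\ell=q_2-\ell^2+\eps(a-\ell)(S-\ell),\\
\dot S=q_3-2\ell S+\ell^2,
\end{cases}\qquad a(0)=\ell(0)=S(0)=0.
\end{equation}
From $P_i\succeq0$ and the first equation,
\begin{equation}\label{e:pos}
0\le a\le\sqrt{q_1},\qquad\ell^2\le aS,\qquad2\eps\int_0^\tau(a-\ell)^2\le q_1\tau.
\end{equation}
For fixed $N$, the matrix $K$ is therefore square integrable on every bounded part of the maximal interval. Gronwall's inequality applied to \eqref{e:ric} then bounds each $P_i$ there. Hence the solution is global. \qed

\subsection{A regular form of the reduced system}

For $\eps=0$, the second equation of \eqref{e:red} has the solution $-\omega\tan\omega\tau$, which blows up at $T_*$. To pass through this time we use $h=\exp\int_0^\tau\ell$ together with
$$g=\dot h=\ell h,\qquad R=Sh^2,\qquad z=\frac{\eps R}h,\qquad y=g-z,\qquad b=a-\frac{g^2}R.$$
The function $b=a-\ell^2/S$ is defined for $\tau>0$, and $0\le b\le a$ by \eqref{e:pos}. Near $T_*$ both $g$ and $a$ will jump in the limit, while $y$ and $b$ remain continuous.

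\begin{lemma}\label{l:reg}
With $w=gh/R$,
\begin{gather}
\dot h=y+z,\qquad\dot y=(q_2-\eps q_3)h+az-\eps ag,\qquad\dot R=q_3h^2+g^2,\label{e:hyR}\\
\dot b=q_1-2q_2w+q_3w^2-b^2-\frac{2g^2}R\,b-2\eps(a-\ell)b.\label{e:b}
\end{gather}
The functions $h,g,R,y,z$ are bounded on $[0,\bar T]$ uniformly in $N$. For large $N$, the difference $u=a-\ell$ satisfies
\begin{equation}\label{e:u}
u\ge0,\qquad\dot u\le C_0-u(\eps S-u)\quad\text{on }[0,\infty),
\end{equation}
where $C_0=\kappa^2+\omega^2+1$.
\end{lemma}

\begin{proof}
From \eqref{e:red} we get $\dot R=(q_3+\ell^2)h^2$ and
$$\dot g=q_2h+\eps(a-\ell)(S-\ell)h,\qquad\dot z=\eps q_3h-\eps\ell(S-\ell)h.$$
Subtracting gives \eqref{e:hyR}. Since $w=\ell/S$,
$$\dot b=\dot a-2w\dot\ell+w^2\dot S=q_1-2q_2w+q_3w^2-a^2+(w\ell)^2-2\eps(a-\ell)(a-w\ell).$$
This is \eqref{e:b}, because $w\ell=g^2/R=a-b$.

By \eqref{e:pos}, $g^2\le aR\le CR$. Hence $\frac d{d\tau}(h^2+R)\le C(h^2+R)$, and $h,R,g$ are bounded. After substituting $z=g-y$, the equation for $y$ is linear with bounded coefficients. So $y$ and $z$ are bounded too.

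Finally, \eqref{e:red} gives
$$\dot u=q_1-q_2-u\big[\eps S-u+(2-\eps)a+3\eps u\big],\qquad u(0)=0.$$
For large $N$ we have $0<q_1-q_2\le C_0$. This yields first $u\ge0$ and then the inequality in \eqref{e:u}.
\end{proof}

\subsection{Proof of Proposition \ref{p:lim}(i)--(iii): Crossing the critical time}

\emph{Step 1: The approach to $T_*$.} By Lemma \ref{l:reg}, $\dot h=y+z$ and $\dot y=-\omega^2h+az+O(\eps)$, with $h(0)=1$ and $y(0)=0$. Variation of constants gives, on $[0,T_*]$,
\begin{align}
h(\tau)&=\cos\omega\tau+\int_0^\tau\Big[\cos\omega(\tau-\tau')+a(\tau')\frac{\sin\omega(\tau-\tau')}\omega\Big]z(\tau')\,d\tau'+O(\eps),\label{e:duh}\\
y(\tau)&=-\omega\sin\omega\tau+O\Big(\eps+\int_0^\tau z\Big).\notag
\end{align}
The integrand in \eqref{e:duh} is nonnegative, so $h\ge\cos\omega\tau-C\eps$. Since $\dot R\ge q_3h^2$, it follows that $R\ge c$ for all $\tau\ge T_*/2$. As $z$ is bounded, we also get $h=\eps R/z\ge c\eps$ on $[T_*/2,\bar T]$. Combining the two lower bounds for $h$,
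\begin{equation}\label{e:low}
H(s)=h(T_*-s)\ge c(s+\eps),\qquad z(T_*-s)\le\frac{C\eps}{s+\eps},\qquad\int_0^{T_*}z\le C\eta.
\end{equation}

Put $h_0=\cos\omega\tau$, $g_0=\dot h_0$ and $R_0=\int_0^\tau(q_3h_0^2+g_0^2)$. On $[0,T_*]$ we conclude that
\begin{equation}\label{e:app}
h=h_0+O(\eta),\qquad y=g_0+O(\eta),\qquad g=g_0+O(\eta+z),\qquad R=R_0+O(\eta).
\end{equation}
Note that
$$R_*:=R_0(T_*)=\frac{T_*}2(q_3+\omega^2)=\frac{\omega^2}\Gamma.$$

Next, $|a-\ell|\le C/h$, so \eqref{e:red} gives
$$\frac d{d\tau}(a-a_0)=-(a+a_0)(a-a_0)+O(\eps/h^2),\qquad|A-a|\le C\eps/h.$$
By \eqref{e:low}, both $|a-a_0|$ and $|A-a_0|$ are at most $C\eps/(s+\eps)$ at $\tau=T_*-s$. This proves the bound in (ii) for the integral over $[0,T_*]$.

\medskip\noindent\emph{Step 2: The logarithmic correction.} In \eqref{e:duh}, take $\tau=T_*-s$ and $\tau'=T_*-s'$ with $s'\ge s$. The bracket is $1+O(s')$, and $R(\tau')=R_*+O(s'+\eta)$. Using $z=\eps R/h$ and \eqref{e:low}, we obtain
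\begin{equation}\label{e:int}
H(s)-\sin\omega s=\eps R_*\int_s^{T_*}\frac{ds'}{H(s')}+O(\eps).
\end{equation}
For $s'\ge\eta$, the estimates \eqref{e:low} and \eqref{e:app} give
$$\Big|\frac1{H(s')}-\frac1{\omega s'}\Big|\le C\Big(1+\frac\eta{s'^2}\Big),$$
and the right side has a bounded integral over $[\eta,T_*]$. By \eqref{e:low}, the integral of $1/H$ over $[0,\eta]$ is $O(\ln\ln N)$. Hence the integral in \eqref{e:int} equals
$$\frac1\omega\ln\frac1{\max\{s,\eta\}}+O(\ln\ln N)=\frac1\omega\ln\big(1+\min\{N,1/s\}\big)+O(\ln\ln N).$$
Since $R_*/\omega=\omega/\Gamma$, this proves (i).

\medskip\noindent\emph{Step 3: The jump.} On $[0,T_*)$, the triple $(a_0,g_0/h_0,R_0/h_0^2)$ solves \eqref{e:red} with $(\eps,q_1,q_2)=(0,\kappa^2,-\omega^2)$. Therefore $b_0=a_0-g_0^2/R_0$ solves the corresponding version of \eqref{e:b}, whose coefficients are continuous on $[T_*/2,T_*]$.

On $[T_*/2,\bar T]$ we have $R\ge c$, and so
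\begin{equation}\label{e:epsl}
\eps|\ell|=|g|z/R\le C\min\{z,|g|\}.
\end{equation}
By \eqref{e:app} and \eqref{e:epsl}, the coefficients of the equations for $b$ and $b_0$ differ by $O(\eta+z)$ on $[T_*/2,T_*]$. Both solutions are bounded, and by Step 1 they differ by $O(\eta)$ at $T_*/2$. Gronwall's inequality and \eqref{e:low} give
\begin{equation}\label{e:jump}
b(T_*)=a_0(T_*)-\frac{\omega^2}{R_*}+O(\eta)=a_\infty(T_*+)+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 4: Beyond $T_*$.} By \eqref{e:u}, $\ell\le a\le C$. Since $h(T_*)=O(\eta)$, it follows that $h\le C\eta$ and $g^+\le C\eta$ on $[T_*,\bar T]$. Therefore
\begin{equation}\label{e:g}
\int_{T_*}^{\bar T}|g|=2\int_{T_*}^{\bar T}g^++h(T_*)-h(\bar T)=O(\eta).
\end{equation}
In particular, $R=R_*+O(\eta)$ on this interval. By \eqref{e:b} and \eqref{e:epsl},
$$\dot b=\kappa^2-b^2+O(|g|+\eps),\qquad|a-b|+|A-b|\le C(|g|+\eps).$$
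Together with \eqref{e:jump} and \eqref{e:g}, this gives $b=a_\infty+O(\eta)$ on $(T_*,\bar T]$ and completes the proof of (ii).

Since $z=g-y$, the equation for $y$ now reads $\dot y=-a_\infty y+O(|g|+\eta)$, with $y(T_*)=-\omega+O(\eta)$. Thus
$$y=-\omega\phi+O(\eta)\le-c\quad\text{on }[T_*,\bar T].$$
Define $h_1=\eps R/|y|$. Then $h_1\asymp\eps$ and $|\dot h_1|\le C\eps$, and the equation $\dot h=y+\eps R/h$ becomes
$$\dot h=-\frac{|y|}h(h-h_1),\qquad\text{where }\ \frac{|y|}h\ge\frac c\eta.$$
Consequently
$$|h-h_1|\le C\eta\,e^{-c(\tau-T_*)/\eta}+C\eps\eta.$$
On $[T_*+\delta,\bar T]$ we obtain
\begin{equation}\label{e:after}
h=h_1(1+O(\eta)),\qquad g=O(\eta),\qquad\frac\eps h=\frac\omega{R_*}\phi+O(\eta)=\frac\Gamma\omega\phi+O(\eta).
\end{equation}
On all of $[T_*,\bar T]$, the function $\eps/h=z/R$ is bounded. Since $1/N=\eps(1-1/N)$, this proves (iii). \qed

\subsection{Proof of Proposition \ref{p:lim}(iv): Long horizons}

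Put $\xi=\eps S$ and $T_1=T_*+2$, and recall that $u=a-\ell\ge0$. Since $A=a+\eps u$, it suffices to find the limits of $(a,\ell)$.

\medskip\noindent\emph{Step 1: Decay of $\xi$.} On $[T_*+1,T_1]$, \eqref{e:after} gives $\xi=\eps R/h^2\asymp N$, $u=O(\ln N)$ and $a=a_\infty+O(\eta)$. There \eqref{e:u} implies $\dot u\le C_0-cNu$, so $u(T_1)=O(1/N)$. We can therefore fix $C_1>C_0+1$ such that $u\xi<C_1$ at $T_1$ for all large $N$.

Let $c_0=a_\infty(T_1)/2>0$, and fix $L\ge C_1\max\{1,4/c_0\}$. Let $\bar\tau_N$ be the first time after $T_1$ at which $\xi=L$ or $u\xi=C_1$. Up to that time $u\le C_1/L\le1$, so $\dot a=\kappa^2-a^2+O(\eps)$. Since $a\ge0$, this gives
\begin{equation}\label{e:ak}
|a(\tau)-\kappa|\le|a(T_1)-\kappa|\,e^{-\kappa(\tau-T_1)}+C\eps.
\end{equation}
As $a(T_1)\to2c_0<\kappa$, we have $a\ge c_0$ for large $N$. The third equation of \eqref{e:red} then yields
\begin{equation}\label{e:xi}
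\frac d{d\tau}\ln\xi=-2a+2u+O(\eps)\le-c_0.
\end{equation}
Hence $\bar\tau_N\le C\ln N$.

Suppose that $u\xi=C_1$ at $\bar\tau_N$. Then $\dot u\le C_0-C_1+1<0$ and $\dot\xi<0$ there, which is impossible at the first time $u\xi$ reaches $C_1$. So $\xi(\bar\tau_N)=L$, and \eqref{e:xi} gives
\begin{equation}\label{e:us}
u(\tau)\le C_1/\xi(\tau)\le e^{-c_0(\bar\tau_N-\tau)},\qquad T_1\le\tau\le\bar\tau_N.
\end{equation}
Integrating the equality in \eqref{e:xi}, and using \eqref{e:ak}, \eqref{e:us} and $\xi(T_1)\asymp N$, we find
$$\bar\tau_N=\frac{\ln N}{2\kappa}+O(1).$$
The first assertion of (iv) now follows from \eqref{e:ak} and \eqref{e:us}.

\medskip\noindent\emph{Step 2: Relaxation.} In the variables $(a,\ell,\xi)$, the system \eqref{e:red} is polynomial, and its coefficients differ by $O(\eps)$ from those of
\begin{equation}\label{e:lim}
\dot a=\kappa^2-a^2,\qquad\dot\ell=-\omega^2-\ell^2+(a-\ell)\xi,\qquad\dot\xi=-2\ell\xi.
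\end{equation}
By Step 1, the distance from $(a,\ell,\xi)(\bar\tau_N)$ to the compact set $\mathcal K=\{\kappa\}\times[\kappa-1,\kappa]\times\{L\}$ tends to zero.

Consider \eqref{e:lim} on the invariant half-plane $a=\kappa$, $\xi>0$, and put $\zeta=\xi^{-1/2}$. Then $\dot\zeta=\ell\zeta$ and
$$\ddot\zeta=-\omega^2\zeta+\frac\kappa\zeta-\frac{\dot\zeta}{\zeta^2}.$$
The energy $\frac12\dot\zeta^2+\frac12\omega^2\zeta^2-\kappa\ln\zeta$ has compact sublevel sets in $\{\zeta>0\}$, and its derivative is $-\dot\zeta^2/\zeta^2$. By LaSalle's invariance principle, every solution of \eqref{e:lim} starting in $\mathcal K$ converges to $(\kappa,0,\omega^2/\kappa)$.

The linearization at this point has the eigenvalue $-2\kappa$ and the two roots of $x^2+(\omega^2/\kappa)x+2\omega^2$. All three have negative real part. A quadratic Lyapunov function therefore provides arbitrarily small ellipsoids around the point, on whose boundary the field of \eqref{e:lim} points strictly inward.

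Fix such an ellipsoid. It is forward invariant for \eqref{e:lim}, and also for \eqref{e:red} when $N$ is large. By compactness there is a time $T_2$ at which all solutions of \eqref{e:lim} starting in $\mathcal K$ lie in its interior. By continuous dependence, for large $N$ the solution of \eqref{e:red} lies in the ellipsoid at time $\bar\tau_N+T_2$, and hence at all later times. This proves the second assertion of (iv). \qed

\section{Further remark}\label{s:6}

For fixed $k$ and $T$, Remark \ref{r:sub} extends the coupling estimate of \cite{JSY} to $1<\theta<1+\pi^2/(8kT^2)$. At the right endpoint and beyond it, Theorem \ref{t:1} shows that no rate is valid for all bounded volatilities, even among games whose equilibria converge. These are lower bounds for extensions of the theorem in \cite{JSY}; we do not address the sharpness of its exponents at $\theta=1$.

Within this family, the special form of the slow examples cannot be avoided. With $\tilde\sigma\equiv1$ and $T\ge T_*$ the MFG has no equilibrium, by Proposition \ref{p:mfg}. With $T>T_*$, any noise before $t_*$ or any nonzero initial state makes the paths diverge, by Theorem \ref{t:2}. The common noise is what allows rates slower than logarithmic in Theorem \ref{t:1}, since $\tilde\sigma=0$ forces $r_N=O(1/\sqrt{\ln N})$.

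All statements about the $N$-player game concern its linear feedback equilibrium. We make no claim about open-loop equilibria or nonlinear feedbacks.

\section{Appendix}

\begin{lemma}\label{l:samp}
If $X_0=0$, then $f_t=\W_2(\rho(Y_t),\Law(Y_{1t}))$ satisfies $\|f\|_{[0,T]}=O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
For fixed $t$, the $Y_{it}$ are i.i.d.\ centered Gaussian variables with bounded variance. By \cite[Corollary 6.14]{BL}, the expected squared $\W_2$-distance between the standard normal law and the empirical measure of $N$ independent samples from it is $O(N^{-1}\ln\ln N)$. By scaling, $\E f_t\le C\sqrt\eta$ uniformly in $t$.

Moreover, $f_t$ is a $CN^{-1/2}$-Lipschitz function of a standard Gaussian vector in $\R^N$. Gaussian concentration gives $\mathbb P(f_t>\E f_t+x)\le e^{-cNx^2}$ for $x>0$. A union bound over the grid $t_j=jT/N^2$, $0\le j\le N^2$, yields $\E\max_jf_{t_j}^2\le C\eta$.

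Let $O_i=\max_j\sup_{t_j\le t\le t_{j+1}}|Y_{it}-Y_{it_j}|$. The Burkholder--Davis--Gundy inequality gives $\E O_i^4\le N^2\cdot CN^{-4}$, so $\E O_i^2\le C/N$. For $t\in[t_j,t_{j+1}]$,
$$|f_t-f_{t_j}|\le\Big(\frac1N\sum_iO_i^2\Big)^{1/2}+\|O_1\|_2,$$
and the lemma follows.
\end{proof}

\end{document}
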